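# Optimal Bandit Optimization beyond Second Order Mean Value Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Lai bounded the regret of continuous armed bandits whose cost function differs by $O(a^\alpha)$ from its average over a cube of side $a$. They stopped at $\alpha=2$, on the ground that a higher order forces the function to be linear. We show that it does not, and we determine the minimax regret on $[0,1]^d$ for every $\alpha>2$, up to a logarithmic factor. The dimension $d$ in their rate is replaced by $(d+1-\lceil\alpha/2\rceil)_+$, so one dimension disappears each time $\alpha$ passes an even integer. If the optimizer must remain optimal slightly beyond the decision space, the dimension is at most $(d-1-\lfloor\alpha\rfloor)_+$. For $\alpha\le4$ this value is exact whenever it is positive.

## I. Introduction

In a continuous armed bandit problem, an agent repeatedly picks a point of a compact set $S\subset\mathbb R^d$ and observes a noisy value of an unknown cost function $f$. The attainable regret depends on what is known about $f$. For Lipschitz costs, the optimal rates come from uniform or adaptive discretization [1], [2]. For Hölder costs of any order $\alpha$, the optimal average regret after $T$ queries is $T^{-\alpha/(2\alpha+d)}$, up to logarithms [3], [4].

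Zhao and Lai [5] measure smoothness differently. They only compare $f$ with its averages over cubes, which is what a method that samples uniformly in bins needs. With a smoothness order $\alpha$ and a sublevel set parameter $\beta$, they obtain, up to logarithms, the optimal rate
$$T^{-\frac{\alpha}{d+2\alpha-\alpha\beta}}.\tag{1}$$
They confine the analysis to $\alpha\le2$, explaining that only linear functions satisfy the condition at a higher order. This is true on an interval but false in higher dimensions. We find how far (1) can be improved for $\alpha>2$ when $S$ is a cube.

Firstly, we describe the admissible functions. They solve an overdetermined system of partial differential equations, which gains one equation at each even integer. We prove that $k$ equations confine all nonsmooth behavior to the faces of $S$ of codimension $k$.

Secondly, we give a bin splitting method whose bins shrink toward these faces, and a lower bound with the same exponent for every $\alpha>2$. The exponent jumps at $\alpha=4,6,\dots,2d$, as long as $\alpha\beta<d$. For $\alpha>2d$ it equals $1/2$ without any sublevel set condition.

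Finally, we impose the further requirement, made in [5], that the optimizer also minimizes $f$ on a neighborhood of $S$. We show that the optimizer of a nonconstant function then lies on a face of codimension larger than $\alpha$. For $\alpha\le4$, a Brownian motion construction shows that the resulting rate is optimal.

## II. Problem Formulation

Let $S=[0,1]^d$ with $d\ge2$, and let $\|\cdot\|$ be the sup norm. Write $B(x,a)$ for the cube with center $x$ and side $a$. The function $f$ is integrable on $S^+=\bigcup_{x\in S}B(x,A)$, where $A>0$ is fixed, and $\mathcal M_af(x)$ is its average over $B(x,a)$.

A query $X_t$ may depend on the past. It returns $f(X_t)$ plus independent $\mathcal N(0,1)$ noise. With $f^*=\min_Sf$, the regret is
$$R=\mathbb E\sum_{t=1}^T\big(f(X_t)-f^*\big).$$

**Assumption 1** ([5]).

(a) $f-f^*\le M$ on $S$.

(b) $|\mathcal M_af(x)-f(x)|\le Ma^\alpha$ for $x\in S$ and $0<a<A$.

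(c) For all $a,\epsilon>0$, the set $\{x\in S:f(x)-f^*<\epsilon\}$ contains at most $C_0(1+\epsilon^\beta/a^d)$ points with pairwise distances at least $a$.

By (b), $f$ is a uniform limit of continuous functions on $S$, so its minimum is attained. We consider two classes.

* The class $\mathcal F$ consists of all functions satisfying Assumption 1. Queries lie in $S$. This is the usual constrained problem, which allows linear costs.
* The class $\mathcal G\subset\mathcal F$ also requires $f\ge f^*$ on $S^+$. Queries may lie in $S^+$. This is the literal model of [5].

Throughout, $\alpha>2$ and $0\le\beta\le d$. Positive constants $c,C$ depend only on the parameters of the class, unless stated otherwise. Define
$$k=\min\{\lceil\alpha/2\rceil-1,\,d\},\quad m=d-k,\qquad q=\lfloor\alpha\rfloor+1,\quad m'=d-q,$$
$$D(n)=n\left(\frac1\alpha-\frac\beta d\right)_+ .$$
For $\alpha\beta\le d$, the rate (1) equals $T^{-1/(2+D(d))}$.

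Let $\Sigma_n$ be the union of the $n$-dimensional faces of $S$. For a cube $Q\subset S$ of side $h$ and an integer $L>\alpha$, put
$$e(Q)=h^L\max\{h,\operatorname{dist}(Q,\Sigma_m)\}^{\alpha-L}$$
if $m\ge1$, and $e(Q)=0$ if $m=0$.

**Proposition 1.** *Every $f\in\mathcal F$ is smooth in the interior of $S$ and satisfies there*
$$\sum_{i=1}^d\partial_i^{2j}f=0,\qquad j=1,\dots,k.\tag{2}$$
*Moreover, there are constants $L\ge(2d+1)\alpha$ and $C_1$ such that, on every cube $Q\subset S$, $f$ is uniformly within $C_1e(Q)$ of a polynomial of degree less than $L$.*

*Proof.* See Appendix A.

Thus $f$ behaves like a function of smoothness $\alpha$ only near $\Sigma_m$. This does not locate the optimizer. For example, $x_2^2-x_1^2$ satisfies (b) for every $\alpha$, and its translates can have their minimum inside a facet. In $\mathcal G$, however, the optimizer can be located.

**Proposition 2.** *If $f\in\mathcal G$ is not constant on $S$, then $m'\ge0$ and every minimizer of $f$ in $S$ belongs to $\Sigma_{m'}$.*

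*Proof.* See Appendix B.

## III. Graded Bin Splitting

For $0<\epsilon\le1$, start from $S$ and keep splitting every bin $Q$ with $e(Q)>\epsilon$ into $2^d$ equal closed cubes. Call the resulting collection $\mathcal B(\epsilon)$. For $m\ge1$, its bins have side about $\epsilon^{1/\alpha}$ near $\Sigma_m$ and are much larger elsewhere. Such grading is familiar from finite element methods [6].

Within bins we use phased elimination for approximately linear models [7], with barycentric spanners [8]. Let $p$ be the dimension of the space of polynomials of degree less than $L$. Given a nonempty compact set $K$, take a basis of their restrictions to $K$, and choose points $z_i\in K$ maximizing the absolute determinant of the evaluation matrix. There are at most $p$ points. By Cramer's rule, their Lagrange polynomials $\lambda_i$ satisfy $|\lambda_i|\le1$ on $K$. Put $\kappa=p+(p+1)C_1$.

**Algorithm 1.** The input is a compact set $\mathcal A_0\subset S$. For $j=0,1,\dots$, set $\epsilon_j=2^{-j}$ and do the following, stopping after $T$ queries.

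1. For each $Q\in\mathcal B(\epsilon_j)$ meeting $\mathcal A_j$, choose $z_i,\lambda_i$ as above for $K=Q\cap\mathcal A_j$.
2. Query each $z_i$ exactly $\lceil4\epsilon_j^{-2}\ln T\rceil$ times. With sample means $\bar Y_i$, set $\hat f_Q=\sum_i\bar Y_i\lambda_i$.
3. Let $b_j=\min_Q\min_{Q\cap\mathcal A_j}\hat f_Q$ and
$$\mathcal A_{j+1}=\bigcup_Q\{x\in Q\cap\mathcal A_j:\hat f_Q(x)\le b_j+2\kappa\epsilon_j\}.$$

The algorithm uses neither $\beta$ nor $C_0$. We do not address its computational cost.

**Theorem 1.** *Let $T\ge2$. With $\mathcal A_0=S$ and $n=m$, every $f\in\mathcal F$ satisfies*
$$\frac RT\le C\left(\frac{\ln T}{T}\right)^{\frac1{2+D(n)}}.$$
*If $m'\ge0$, the same bound holds on $\mathcal G$ with $\mathcal A_0=\Sigma_{m'}$ and $n=m'$.*

*Proof.* See Appendix C.

Whenever $\alpha\beta<d$, both bounds improve on (1) by a power of $T$.

## IV. Minimax Lower Bounds

In this section, $M$ and $C_0$ exceed constants depending only on $d,\alpha,\beta,A$. Infima are over all strategies, including randomized ones.

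The usual proof hides a compactly supported bump at an unknown place. That is impossible here, since admissible functions are harmonic and hence analytic inside $S$. We instead build peaks from complex exponential solutions of (2) that decay away from a face of codimension $k$.

**Theorem 2.** *For every $d\ge2$, $\alpha>2$ and $0\le\beta\le d$,*
$$\inf\ \sup_{f\in\mathcal F}\frac RT=\Omega\left(T^{-\frac1{2+D(m)}}\right).$$

*Proof.* See Appendix D.

These functions have a nonzero slope at the optimizer, so they do not belong to $\mathcal G$. For that class we need nonnegative harmonic functions vanishing to order $\alpha$ at a prescribed boundary point. They exist where more than $\alpha$ facets meet.

**Theorem 3.** *If $2<\alpha\le4$, $m'\ge1$ and $\alpha\beta\le d$, then*
$$\inf\ \sup_{f\in\mathcal G}\frac RT=\Omega\left(T^{-\frac1{2+D(m')}}\right).$$

*Proof.* See Appendix E.

In the literal model of [5], the effective dimension therefore falls from $d$ to $d-3$ as soon as $\alpha$ exceeds 2. It is $d-4$ for $3\le\alpha<4$ and $d-5$ at $\alpha=4$, whenever these numbers are positive.

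## V. Comparison with Related Works

### A. Comparison with Hölder smooth bandits

For Hölder classes, the exponent $\alpha/(2\alpha+d)$ is optimal at every order [3], [4], and recent work addresses the logarithmic factors [9]. That exponent is continuous in $\alpha$ and never reaches $1/2$. Neither property holds under Assumption 1.

Differential equations have been used as prior information in black box optimization [10] and regression [11]. There the equation is supplied to the learner. Here the smoothness order determines a system, and the rate depends on how that system meets the faces of $S$.

### B. Comparison with exact mean value properties

Converting mean value identities into differential equations is classical [12]. Iwasaki [13] showed that the continuous functions equal to all their cube averages form a space of polynomials of dimension $2^dd!$, governed by the invariants of the cube's symmetry group. The derivation of (2) and the case $\alpha>2d$ follow this theory. Our additions are the boundary estimate for the truncated systems, whose solution spaces are infinite dimensional, the location of unconstrained optimizers, and the regret bounds.

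## VI. Numerical Examples

The table evaluates the exponent $\nu$ in the rate $T^{-\nu}$ for $d=6$ and $\beta=0$. The entries come from the results above.

| $\alpha$ | 5/2 | 3 | 4 | 5 | 9 | 13 |
|---|---|---|---|---|---|---|
| Formula (1) | 5/22 | 1/4 | 2/7 | 5/16 | 3/8 | 13/32 |
| Minimax on $\mathcal F$ | 1/4 | 3/11 | 4/13 | 5/14 | 9/20 | 1/2 |
| Minimax on $\mathcal G$ | 5/16 | 3/8 | 4/9 | $\ge1/2$ | zero regret | zero regret |

## VII. Conclusion

We have determined the minimax regret exponent on a cube for every order $\alpha>2$ of mean value smoothness. Under the additional requirement that the optimizer be unconstrained, we have given a faster upper bound for all $\alpha>2$ and a matching lower bound in the range of Theorem 3. We do not know whether that upper bound is tight for $\alpha>4$. Our proofs use the faces of the cube, and other decision spaces may have other exponents.

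## Appendix A: Proof of Proposition 1

Let $P_j(\xi)=\sum_i\xi_i^{2j}$, and let $\mathcal I_j$ be the ideal generated by $P_1,\dots,P_j$. For smooth $g$, Taylor's formula gives
$$\mathcal M_ag(x)-g(x)=\sum_{j=1}^Na^{2j}E_j(\partial)g(x)+O\Big(a^{2N+2}\sup_{B(x,a)}|\nabla^{2N+2}g|\Big),\tag{3}$$
where
$$1+\sum_{j\ge1}a^{2j}E_j(\xi)=\prod_i\frac{\sinh(a\xi_i/2)}{a\xi_i/2}=\exp\Big(\sum_{j\ge1}c_ja^{2j}P_j(\xi)\Big).$$
Euler's product for $\sinh$ gives $c_j=\frac{(-1)^{j+1}}j\sum_{n\ge1}(2\pi n)^{-2j}\ne0$. Hence $E_j\equiv c_jP_j$ modulo $\mathcal I_{j-1}$, and $E_1,\dots,E_j$ also generate $\mathcal I_j$. In particular, if $g$ solves (2) near $x$, then
$$|\mathcal M_ag(x)-g(x)|\le Ca^{2k+2}\sup_{B(x,a)}|\nabla^{2k+2}g|.\tag{4}$$

Mollifications of $f$ satisfy (b) away from $\partial S$. Since $2k<\alpha$, (3) shows that $E_1(\partial),\dots,E_k(\partial)$ annihilate them. Thus (2) holds in distributions. Its first equation makes $f$ harmonic and smooth in the interior.

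By Newton's identities, the polynomials $P_1,\dots,P_s$ in $s$ complex variables vanish simultaneously only at zero. The Nullstellensatz therefore gives an integer $L\ge(2d+1)\alpha$ with the following property.

(N) For every $s\le d$, each monomial of degree at least $L$ in $s$ variables lies in the ideal generated by $P_1,\dots,P_s$ in those variables.

All these ideals are homogeneous, so representations in them can be taken homogeneous. If $k=d$, then (N) gives $\nabla^Lf=0$ and we are done.

Suppose $k<d$. For interior points, put $r(x)=\operatorname{dist}(x,\partial S)$ and $\rho(x)=\operatorname{dist}(x,\Sigma_m)$.

**Lemma 1.** *For $n\ge L$, $|\nabla^nf(x)|\le C_nr(x)^{\alpha-n}$.*

**Lemma 2.** *$|\nabla^Lf(x)|\le C\rho(x)^{\alpha-L}$.*

Take the Taylor polynomial of degree $L-1$ at the center $x_Q$ of $Q$. If $\operatorname{dist}(Q,\Sigma_m)\ge h$, Lemma 2 bounds the remainder by $Ce(Q)$. Otherwise, use $r(x_Q+t(x-x_Q))\ge(1-t)h/2$ for $x\in Q$. Lemma 1 bounds the remainder by
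$$Ch^L\int_0^1(1-t)^{L-1}\big((1-t)h\big)^{\alpha-L}dt\le Ch^\alpha=Ce(Q).$$
Both bounds extend to $\partial Q$ by continuity. ∎

### A. Proof of Lemma 1

Interior estimates for harmonic functions reduce the claim to $n=L$. For small $t>0$, let
$$K=\sup_{r(x)>t}(r(x)-t)^{L-\alpha}|\nabla^Lf(x)|<\infty.$$
Fix $x$ with $s=r(x)-t>0$. On $B(x,s)$ we have $|\nabla^Lf|\le CKs^{\alpha-L}$. Hence $|\nabla^nf|\le C_nKs^{\alpha-n}$ on $B(x,s/2)$ for $n\ge L$.

Let $0<\theta<\min\{1/2,A\}$ and $0<a\le\theta s$. Let $g=\partial^\nu f$, where $|\nu|=L-2j$ and $1\le j\le d$. The function $\mathcal M_af-f$ is harmonic on $B(x,s)$ and bounded there by $Ms^\alpha$. Differentiating it gives
$$|\mathcal M_ag(x)-g(x)|\le CMs^{\alpha-|\nu|}.$$
Since $|\nu|+2d+2\ge L$, formula (3) with $N=d$ yields
$$\Big|\sum_{i=1}^da^{2i}E_i(\partial)g(x)\Big|\le C(M+\theta^{2d+2}K)s^{\alpha-|\nu|}.$$
This bounds a polynomial of fixed degree on $[0,\theta s]$, and therefore bounds its coefficient of $a^{2j}$:
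$$|E_j(\partial)\partial^\nu f(x)|\le C(\theta^{-2d}M+\theta^2K)s^{\alpha-L}.$$
By (N), every derivative of order $L$ is a fixed linear combination of these expressions. Thus $K\le C(\theta^{-2d}M+\theta^2K)$, with $C$ independent of $\theta$ and $t$. Choose $\theta$ with $C\theta^2\le1/2$, and let $t\to0$. ∎

### B. Proof of Lemma 2

If $k=1$, then $\rho=r$. Let $k\ge2$. After permuting and reflecting coordinates, assume $0<x_1\le\dots\le x_d\le1/2$, so that $\rho=\rho(x)=x_k$. Put $I=\{1,\dots,k-1\}$ and $J=\{k,\dots,d\}$. We need two algebraic facts.

First, $f$ solves an elliptic equation in the variables $J$ alone. Modulo $\mathcal I_k$ and $t^{k+1}$, we have $\prod_{i=1}^d(1-t\xi_i^2)=\exp(-\sum_jt^jP_j/j)\equiv1$. Therefore
$$\prod_{i\in J}(1-t\xi_i^2)^{-1}\equiv\prod_{i\in I}(1-t\xi_i^2).$$
The right side has degree $k-1$ in $t$, so the coefficient $H$ of $t^k$ on the left lies in $\mathcal I_k$. This coefficient is the sum of all monomials of degree $k$ in the squares $\xi_i^2$, $i\in J$. It is positive on $\mathbb R^J\setminus\{0\}$, so $H(\partial)$ is elliptic.

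Second, every derivative of $f$ of order $2L$ is a linear combination of terms $\partial^\mu\partial^\nu f$, where $|\mu|=|\nu|=L$ and $\mu$ is supported in $J$. Indeed, by (N), a monomial whose degree in the variables $I$ is at least $L$ is a polynomial combination of the sums $\sum_{i\in I}\xi_i^{2j}$ with $j<k$. Modulo $\mathcal I_k$, these equal $-\sum_{i\in J}\xi_i^{2j}$. Substitution preserves the total degree and lowers the degree in $I$. Repeat until that degree is below $L$.

Now let $x^t=x+t\sum_{i\in I}e_i$ for $0<t\le\rho/2$, where the $e_i$ are coordinate vectors. Consider the cube of side $\rho$ centered at $x^t$ in the directions $J$. On it $r\ge t$, so $|\partial^\nu f|\le Ct^{\alpha-L}$ by Lemma 1.

A solution $u$ of a homogeneous elliptic equation with constant coefficients on a cube of side $\rho$ satisfies $|\partial^\mu u|\le C_\mu\rho^{-|\mu|}\sup|u|$ at the center [14, Secs. 4.4 and 7.1]. Our two facts thus give
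$$|\nabla^{2L}f(x^t)|\le C\rho^{-L}t^{\alpha-L}.$$

For $|\nu|=L$, put $\varphi(t)=\partial^\nu f(x^t)$. Lemma 1 gives $|\varphi^{(i)}(\rho/2)|\le C\rho^{\alpha-L-i}$ for $i<L$. Taylor's formula at $\rho/2$ now gives
$$|\varphi(0)|\le C\rho^{\alpha-L}+C\rho^{-L}\int_0^{\rho/2}t^{L-1}t^{\alpha-L}dt\le C\rho^{\alpha-L}.\qquad∎$$

## Appendix B: Proof of Proposition 2

We use a form of Hopf's lemma at a corner.

**Lemma 3.** *Let $U=[0,1]^s\times[-1,1]^{d-s}$ and $v(x)=x_1\cdots x_s$. For each interior point $x^\circ$ there is $c>0$ such that every $w\ge0$, continuous on $U$ and harmonic inside, satisfies $w\ge c\,w(x^\circ)v$ on $U/2$.*

*Proof.* Let $p_t$ be the Dirichlet heat kernel of $U$, and $\psi>0$ its first eigenfunction. The maximum principle gives $w(x)\ge\int p_t(x,y)w(y)dy$. The sine expansion of $p_t$, with $|\sin n\theta|\le n|\sin\theta|$, gives $p_t(x,y)\ge c\psi(x)\psi(y)$ for one fixed large $t$. Finally, $\psi\ge cv$ on $U/2$, and the mean value property on a ball around $x^\circ$ gives $\int\psi w\ge cw(x^\circ)$. ∎

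In the rest of this appendix, constants may depend on $f$. Put $u=f-f^*$. It is nonnegative on $S^+$, and positive inside $S$ by the strong minimum principle. For $x,y\in S$ with $0<h=\|x-y\|<A/3$, the argument of [5, Lemma 1] gives
$$u(y)\le\mathcal M_hu(y)+Mh^\alpha\le3^d\mathcal M_{3h}u(x)+Mh^\alpha\le C\big(u(x)+h^\alpha\big).\tag{5}$$

Suppose a minimizer has exactly $s\le\alpha$ coordinates in $\{0,1\}$. Necessarily $s\ge1$. Choose coordinates so that the minimizer is the origin and $S$ coincides locally with $[0,\infty)^s\times\mathbb R^{d-s}$.

Let $K(h)$ be the infimum of $u/v$ over the interior of $hU$. Lemma 3 at a fixed small scale, and (5) with $x=0$, give
$$c\le K(h)\le Ch^{\alpha-s}$$
for all small $h$. This excludes $s<\alpha$. Hence $s=\alpha$ and $K$ is bounded.

Let $x^{(t)}=(t,\frac12,\dots,\frac12)$. For small $\theta>0$, (5) gives
$$u(hx^{(\theta^2)})\ge C^{-1}u(hx^{(\theta)})-(\theta h)^\alpha\ge(c\theta-\theta^\alpha)h^s.$$
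The function $w=u-K(h)v$ is nonnegative and harmonic on $hU$, and
$$w(hx^{(\theta^2)})\ge(c\theta-\theta^\alpha-C\theta^2)h^s.$$
Fix $\theta$ so that this coefficient is positive. Lemma 3, applied to $w(h\,\cdot)$, gives $K(h/2)\ge K(h)+c'$ with $c'>0$ independent of $h$. This contradicts boundedness. Therefore $s\ge q$. ∎

## Appendix C: Proof of Theorem 1

**Lemma 4.** *Let $\delta=\epsilon^{1/\alpha}$, and let $U$ be a cube of side $\ell$. In both cases of Theorem 1, at most $C(1+\ell/\delta)^n$ bins of $\mathcal B(\epsilon)$ meet $U\cap\mathcal A_0$.*

*Proof.* We may assume there is more than one bin, so $m\ge1$. A bin of side $h$ has a parent $Q'$ with $e(Q')>\delta^\alpha$. Hence
$$h>\delta/2,\qquad\operatorname{dist}(Q',\Sigma_m)<2h(2h/\delta)^\tau,\qquad\tau=\frac\alpha{L-\alpha}\le\frac1{2d}.$$
In the case $\mathcal A_0=\Sigma_{m'}$, the first inequality shows that every bin is a union of cubes from one dyadic grid of side comparable to $\delta$. Only $C(1+\ell/\delta)^{m'}$ of those cubes meet $U\cap\Sigma_{m'}$.

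Now let $\mathcal A_0=S$. A bin of side $h$ lies within distance $Ch(h/\delta)^\tau$ of an $m$-dimensional face. For $h\le\ell$, the number of such bins meeting $U$ is at most
$$C(\ell/h)^m(h/\delta)^{k\tau}\le C(\ell/\delta)^m(\delta/h)^{1/2}.$$
The sum over dyadic $h>\delta/2$ is at most $C(\ell/\delta)^m$. A bin with $h>\ell$ that meets $U$ contains a vertex of $U$, so there are at most $4^d$ of those. ∎

Each sample mean has error greater than $\epsilon_j$ with conditional probability at most $2T^{-2}$. There are at most $T$ means, so the event that any of them fails contributes at most $2M$ to $R$.

Outside this event, Proposition 1 and $|\lambda_i|\le1$ give $|\hat f_Q-f|\le\kappa\epsilon_j$ on $Q\cap\mathcal A_j$. The set $\mathcal A_0$ contains a minimizer, by Proposition 2 in the second case. Inductively, this minimizer is never removed, and $f-f^*\le4\kappa\epsilon_j$ on $\mathcal A_{j+1}$. Together with (a), this gives $f-f^*<C\epsilon_j$ on every $\mathcal A_j$.

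Apply (c) with $a=\epsilon^{\beta/d}$. A maximal packing shows that the $\epsilon$-sublevel set is covered by at most $2C_0$ cubes of side $2\epsilon^{\beta/d}$. By Lemma 4, phase $j$ uses at most $C\epsilon_j^{-D(n)}$ bins. Its regret is therefore at most $C\epsilon_j^{-1-D(n)}\ln T$.

Summing over phases with $\epsilon_j\ge\epsilon$, and bounding each later query's regret by $C\epsilon$, gives
$$R\le C\epsilon^{-1-D(n)}\ln T+CT\epsilon+2M.$$
Take $\epsilon=(\ln T/T)^{1/(2+D(n))}$. ∎

## Appendix D: Proof of Theorem 2

We first isolate the statistical step, which is the averaging argument of [15]. Let $n\ge1$ and $\alpha\beta\le d$. Translate $S$ to $[0,1]^{d-n}\times[-\frac12,\frac12]^n$, with coordinates $(x,y)$. For $0<\delta\le1$, put $\ell=\delta^{\alpha\beta/d}/2$.

**Lemma 5.** *Fix $\gamma\ge\alpha$ with $\gamma\beta\le d$. Suppose that for every $\delta$ there are functions $\bar f$ and $f_z$, $z\in[-\ell,\ell]^n$, such that each $f_z$ satisfies (a), (b) and, at every permitted query point,*
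$$f_z-f_z^*\ge c\max\big\{\|x\|^\gamma,\ (\|y\|-\ell)_+^\gamma,\ \min(\|y-z\|,\delta)^\alpha\big\},\tag{6}$$
$$|f_z-\bar f|\le C\delta^\alpha(1+\|y-z\|/\delta)^{-n}.\tag{7}$$
*Assume all constants are independent of $\delta$ and $z$. Then the $f_z$ satisfy (c) for large $C_0$, and the minimax average regret over them is $\Omega(T^{-1/(2+D(n))})$.*

*Proof.* Suppose $f_z-f_z^*<t\le1$ at $(x,y)$. By (6), $\|x\|\le Ct^{\beta/d}$. If $t\le c\delta^\alpha$, then $\|y-z\|\le Ct^{1/\alpha}\le Ct^{\beta/d}$. Otherwise $\|y\|\le\ell+Ct^{1/\gamma}\le Ct^{\beta/d}$. The sublevel set thus lies in a cube of side $Ct^{\beta/d}$. The same is trivially true for $t>1$, and (c) follows.

Since $2\ell\ge\delta$, there is a grid of spacing $\delta$ in $[-\ell,\ell]^n$ with $N\ge\max\{2,\delta^{-\alpha D(n)}\}$ points. Let $z$ range over it. By (7), $\sum_z(f_z-\bar f)^2\le C\delta^{2\alpha}$ at every query point. The chain rule for the laws of the observations gives
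$$\sum_z\mathrm{KL}(\mathbb P_{\bar f},\mathbb P_{f_z})\le CT\delta^{2\alpha}.$$

Let $V_z$ be the fraction of queries with $\|y-z\|<\delta/2$, so that $\sum_zV_z\le1$. Pinsker's and Jensen's inequalities give
$$\frac1N\sum_z\mathbb E_{f_z}V_z\le\frac1N+\left(\frac{CT\delta^{2\alpha}}N\right)^{1/2}\le\frac34$$
when $\delta^\alpha$ is a small constant times $T^{-1/(2+D(n))}$. For some $z$, (6) then gives $R/T\ge c\delta^\alpha$. ∎

**Case 1: $m\ge1$ and $\alpha\beta<d$.** Take $n=m$, and note that $\alpha\le2k+2$. The numbers $\sigma_j=e^{i\pi j/(k+1)}$, $1\le j\le k$, have positive imaginary parts and satisfy
$$1+\sum_{j=1}^k\sigma_j^{2s}=0,\qquad s=1,\dots,k.\tag{8}$$

*The peak.* For $\zeta\in\mathbb C^k$ and $\eta\in\mathbb R^m$, consider the equations
$$\sum_j\zeta_j^{2s}+\sum_l\eta_l^{2s}=0,\qquad s=1,\dots,k.$$
By (8), they hold at $(\sigma,e_1)$. The Jacobian $(2s\sigma_j^{2s-1})$ in $\zeta$ is invertible, because the $\sigma_j^2$ are distinct and nonzero. Hence there is a smooth solution $\zeta(\eta)$, with $\operatorname{Im}\zeta_j\ge c$, on a ball around $e_1$.

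Let $\chi$ be a smooth probability density compactly supported in that ball. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,-1]$ and one on $[-\frac12,\infty)$. Define
$$\phi(x,y)=\prod_j\chi_0(x_j)\cdot\operatorname{Re}\int\chi(\eta)e^{i(\zeta(\eta)\cdot x+\eta\cdot y)}d\eta.$$
Exponential decay in $x$ and integration by parts in $\eta$ show that $\phi$ is a Schwartz function. It solves (2) near $W=[0,\infty)^k\times\mathbb R^m$. By (4), on $W$ and for all $a>0$,
$$|\mathcal M_a\phi-\phi|\le C\min\{a^{2k+2},1\}\le Ca^\alpha.\tag{9}$$

The function $1-\phi(0,y)=\int\chi(\eta)(1-\cos\eta\cdot y)d\eta$ vanishes only at zero, has a positive definite Hessian there, and tends to 1 at infinity. Therefore
$$1-\phi(0,y)\ge c\min(\|y\|,1)^2\ge c\min(\|y\|,1)^\alpha.\tag{10}$$

*The reference function.* Choose a noninteger $\gamma>\alpha$ with $\gamma\beta\le d$. Define
$$G(re^{i\theta})=r^\gamma\frac{\sin\gamma(\pi-\theta)}{\sin\gamma\pi},\qquad-\frac\pi4\le\theta\le\frac{5\pi}4,$$
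and continue the angular factor smoothly around the circle. In this sector, $G$ is the real part of a holomorphic function. On the real line, $G(t)=t_+^\gamma$. Put
$$g(x,y)=\sum_{l=1}^m\sum_\pm G(\pm y_l-\ell+\sigma\cdot x).$$
Then $g(0,y)=\sum_l(|y_l|-\ell)_+^\gamma$, and $|\nabla g|\le C$ on $S$.

We check (b) for one summand at a point of $S$. Its argument lies in the closed upper half plane and has some modulus $s\le C$. If $0<a\le cs$, the summand solves (2) on the averaging cube, by (8). Then (4) bounds the error by $Ca^{2k+2}s^{\gamma-2k-2}\le Ca^\alpha$. If $a>cs$, the summand itself is bounded on that cube by $Ca^\gamma\le Ca^\alpha$.

*The alternatives.* Set
$$\bar f=g+\Lambda\sum_jx_j,\qquad f_z=\bar f-\delta^\alpha\phi\left(\frac x\delta,\frac{y-z}\delta\right).$$
The last term has gradient $O(\delta^{\alpha-1})$. We can thus fix $\Lambda$, independently of $\delta$ and $z$, so that $\partial f_z/\partial x_j\ge1$ on $S$ for every $j$. By (10),
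$$f_z(x,y)+\delta^\alpha\ge\sum_jx_j+(\|y\|-\ell)_+^\gamma+c\min(\|y-z\|,\delta)^\alpha,$$
and both sides vanish at $(0,z)$. This proves (6). Condition (a) is clear, (b) follows from the preceding paragraph and the rescaling of (9), and (7) follows from the decay of $\phi$. Lemma 5 applies.

**Case 2: $m=0$ or $\alpha\beta\ge d$.** Now $D(m)=0$. On $S=[0,1]^d$, with $\epsilon=T^{-1/2}$, let
$$v(x)=\sum_{j=2}^d(x_1+x_j-2x_1x_j),\qquad f_+=v+\epsilon x_1,\qquad f_-=v+\epsilon(1-x_1).$$
These functions are multilinear, so they equal their cube averages. Both have minimum zero.

We have $v(x)\ge\|x\|/2$ when $x_1\le1/2$, and $v(\mathbf 1-x)=v(x)$. Each $t$-sublevel set therefore lies in two cubes of side $2t$. This gives (c), since $\beta\le d$.

As $|f_+-f_-|\le\epsilon$, Pinsker's inequality bounds the total variation distance between the two observation laws by $1/2$. Let $V\in[0,1]$ be the average first coordinate of the queries. The two average regrets sum to at least $\epsilon(\mathbb E_+V+1-\mathbb E_-V)\ge\epsilon/2$. ∎

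## Appendix E: Proof of Theorem 3

Here $k=1$ and $q\ge3$. Use the coordinates $(x,y)\in\mathbb R^q\times\mathbb R^{m'}$ of Lemma 5 with $n=m'$, and let $W=[0,\infty)^q\times\mathbb R^{m'}$.

For a 1-Lipschitz function $w\ge0$ on $\mathbb R^{m'}$ and $0<\tau<1$, define
$$\omega(x,y)=\max\{\|x\|,w(y)\},\qquad O_w=\{(x,y):\min_ix_i>-\tau\omega(x,y)\}.$$
Let $F_w(u)$ be the expected value of $\omega^\alpha$ at the point where Brownian motion started at $u$ first leaves $O_w$. Outside $O_w$, this means $F_w=\omega^\alpha$. The construction adapts the classical link between exit moments and harmonic majorants [16].

**Lemma 6.** *There are $\tau,c,C>0$, depending only on $d$ and $\alpha$, with the following properties.*

*(i) $c\,\omega^\alpha\le F_w\le C\omega^\alpha$ on $\mathbb R^d$.*

*(ii) $|\mathcal M_aF_w-F_w|\le Ca^\alpha$ on $W$ for every $a>0$.*

*(iii) If $w=\bar w$ for $\|y-z\|\ge\delta$ and $w,\bar w\le\delta$ elsewhere, then*
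$$|F_w-F_{\bar w}|\le C\delta^\alpha(1+\|y-z\|/\delta)^{2-d}.$$

For $z\in[-\ell,\ell]^{m'}$, take
$$\bar w=\max\{\|y\|-\ell,\delta\},\qquad w_z=\max\{\|y\|-\ell,\min(\|y-z\|,\delta)\},$$
and set $\bar f=F_{\bar w}$ and $f_z=F_{w_z}$.

By (i), $f_z$ is nonnegative on all of $\mathbb R^d$, vanishes at $(0,z)\in S$, and satisfies (a) and (6) with $\gamma=\alpha$. Part (ii) gives (b). Part (iii) gives (7), since $d-2\ge m'$. By Lemma 5, $f_z\in\mathcal G$ and the lower bound holds, including for queries outside $S$. ∎

### A. Proof of Lemma 6

*(i)* Put $\tau=1/(K+1)$, with $K$ large. Start at $u\in O_w$, where $s=\omega(u)>0$. Call the motion until its displacement reaches $Ks$ a step.

During the step, $\omega\le(K+1)s$. While the path remains in $O_w$, every $x_i$ therefore exceeds $-s$, and so has decreased by less than $2s$. Split according to whether the step lasts longer than $K^{2-\eta}s^2$, where $0<\eta<1$. Independence of the $q$ coordinates and the reflection principle bound the probability of completing the step inside $O_w$ by
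$$\pi_K=CK^{-q(1-\eta/2)}+Ce^{-K^\eta/2}.$$
Since $q>\alpha$, we can fix $\eta$ small and then $K$ large so that $(K+1)^\alpha\pi_K\le1/2$.

Restart after each step, with the new value of $\omega$. The probability of completing $j$ steps is at most $\pi_K^j$, so exit occurs almost surely. If exactly $j$ steps are completed, then $\omega\le(K+1)^{j+1}s$ at exit. Hence
$$F_w(u)\le\sum_{j\ge0}\pi_K^j(K+1)^{(j+1)\alpha}s^\alpha\le2(K+1)^\alpha s^\alpha.$$

For the lower bound, choose $i\le q$ such that the maximum defining $\omega(u)$ is attained by a term other than $|x_i|$. With probability at least $c$, the coordinate $x_i$ hits $-2s$ by time $s^2$, while all other coordinates move by at most $s/2$. Along this path $\omega\ge s/2$. At the hitting time $\omega=2s$, so the path has left $O_w$. Thus $F_w(u)\ge c(s/2)^\alpha$.

*(ii)* By (i) and the strong Markov property, $F_w$ is harmonic in $O_w$. Let $u\in W$ and $s=\omega(u)$. If $s>0$, then $B(u,\tau s)\subset O_w$, because $x_i\ge-\tau s/2$ and $\omega>s/2$ on this cube.

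For $a\le\tau s/2$, interior estimates and (4) bound the error by $Ca^4s^{\alpha-4}\le Ca^\alpha$. For $a>\tau s/2$, part (i) gives $0\le F_w\le Ca^\alpha$ throughout $B(u,a)$.

*(iii)* Outside $V=B((0,z),2\delta)$, the two functions $\omega$ coincide, and so do the two domains. Use the same Brownian path for both. The exit values agree if the path exits before reaching $V$.

On $V$, both $F_w$ and $F_{\bar w}$ are at most $C\delta^\alpha$. By the strong Markov property, their difference at any point is at most $C\delta^\alpha$ times the probability of ever reaching $V$. Brownian motion at Euclidean distance $r$ from the center of a ball of radius $r_0<r$ hits that ball with probability $(r_0/r)^{d-2}$. Enclosing $V$ in a ball of radius $\sqrt d\,\delta$ proves the claim. ∎
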